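# Bounding Average Reward Using a Potential on State Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that is optimal under discounting may fall short of the best average reward. Kakade (2001) bounded this shortfall in terms of the discount factor and the spectrum of the optimal policy's Markov chain. We give a simpler proof of his theorem, with the same constant. The proof checks a one-step inequality for an explicit function of the state distribution and evaluates it where that function is smallest. It needs no comparison theorem for value functions, no infinite series, and no spectral formula for the discounted reward. The same inequality improves the bound by a factor $|\lambda_2|$ for every positive discount factor, and it gives Kakade's companion bound for policy gradient methods.

## 1 Introduction

Discounting is a common way to approach a problem whose real objective is the long-run average reward. How much average reward can this cost? Kakade [6, Theorem 1] showed that a policy solving the Bellman equations with discount factor $\gamma$ loses at most

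$$\kappa_2(S)\,\|r\|\,\frac{1-\gamma}{1-\gamma|\lambda_2|}.$$

Here $r$ is the reward vector, while $S$ and $\lambda_2$ are the eigenvector matrix and the second eigenvalue of the chain of an average-optimal policy $\mu^*$.

His proof passes through the discounted value function of $\mu^*$ and quotes two results about it. The comparison theorem of dynamic programming (see [8]) places it below the solution of the Bellman equations. A formula of Baxter and Bartlett [1], obtained by diagonalizing and summing the series $\sum_t\gamma^tP^tr$, relates it to the average reward.

Jin and Sidford [5, Lemmas 2 and 3] take the same two steps, estimating the series term by term with a mixing time. A spectral estimate of those terms would recover Kakade's bound. Other work [10, 11, 13] controls the loss by $1-\gamma$ times the span of the bias function. A spectral estimate of the bias has denominator $1-|\lambda_2|$ rather than $1-\gamma|\lambda_2|$, so that route does not directly give the theorem.

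We show that the value function of $\mu^*$ can be left out, together with both results about it. We average the Bellman solution over a state distribution and add a penalty for that distribution's distance from stationarity. The resulting potential satisfies a one-line inequality, and the theorem follows by considering its minimum.

The general device is an old one. The penalty is a storage function in the sense of Willems [12]. Such functions have been used for discounted control problems [4] and on the state distributions of Markov decision processes [3, 7], and they are closely related to drift bounds for Markov chains [2]. What we contribute is an explicit choice of penalty that proves Kakade's theorem.

## 2 The Average Reward Problem

We use the setting of [6]. A Markov decision process has states $1,\dots,n$ with $n\ge2$, finitely many actions, and a reward vector $r\in[0,R_{max}]^n$. Each stationary, possibly randomized, policy $\mu$ induces a transition matrix $P(\mu)$.

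Let $\Delta\subset\mathbb R^n$ be the set of probability vectors and $e$ the all-ones vector. A prime denotes transposition without conjugation, so one step of a chain $P$ takes $p\in\Delta$ to $P'p\in\Delta$. Inequalities between vectors are componentwise.

**Assumption 1.** *For every policy $\mu$, exactly one $\pi(\mu)\in\Delta$ satisfies $\pi(\mu)'P(\mu)=\pi(\mu)'$.*

The *average reward* of $\mu$ is $\eta(\mu)=\pi(\mu)'r$. For $\gamma\in[0,1)$, its vector of *discounted rewards* satisfies

$$J_\gamma(\mu)=r+\gamma P(\mu)J_\gamma(\mu). \tag{1}$$

Multiplying on the left by $\pi(\mu)'$ gives the identity of Singh, Jaakkola and Jordan [9],

$$(1-\gamma)\,\pi(\mu)'J_\gamma(\mu)=\eta(\mu). \tag{2}$$

A policy $\mu^{\gamma*}$ *solves the Bellman equations* if $J=J_\gamma(\mu^{\gamma*})$ satisfies $J=\max_\mu\,(r+\gamma P(\mu)J)$. In particular,

$$J-\gamma P(\mu)J\ \ge\ r\qquad\text{for every policy }\mu. \tag{3}$$

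We write $\|x\|$ for the Euclidean norm on $\mathbb C^n$, $\|A\|_2$ for the induced matrix norm, and $\kappa_2(A)=\|A\|_2\|A^{-1}\|_2$.

## 3 Near-Optimality of Maximizing Discounted Reward

Theorem 1 of [6] is the case of the following statement in which $\mu^*$ maximizes the average reward and $P(\mu^*)$ has $n$ distinct eigenvalues.

**Theorem 1.** *Let $\mu^{\gamma*}$ solve the Bellman equations. Let $\mu^*$ be a policy for which $P(\mu^*)$ has a basis of right eigenvectors $S=(s_1\cdots s_n)$, with eigenvalues $\lambda_1=1>|\lambda_2|\ge\cdots\ge|\lambda_n|$. Then*

$$\eta(\mu^{\gamma*})\ \ge\ \eta(\mu^*)-\kappa_2(S)\,\|r\|\,\frac{1-\gamma}{1-\gamma|\lambda_2|}.$$

*Proof.* Write $P,\pi,\eta$ for $P(\mu^*),\pi(\mu^*),\eta(\mu^*)$, and let $J=J_\gamma(\mu^{\gamma*})$. Expand $r=\sum_kc_ks_k$, where $c=S^{-1}r$. The vector $s_1$ is a multiple of $e$, and for $k\ge2$ the equation $\pi's_k=\pi'Ps_k=\lambda_k\pi's_k$ forces $\pi's_k=0$. Applying $\pi'$ to the expansion therefore gives $c_1s_1=\eta e$.

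For $p\in\Delta$, define

$$\Phi(p)=p'J+W(p),\qquad W(p)=\sum_{k\ge2}\frac{|c_k\,p's_k|}{1-\gamma|\lambda_k|}.$$

Replacing $p$ by $P'p$ multiplies the $k$th term of $W$ by $|\lambda_k|$. So, by (3) and the triangle inequality,

$$\Phi(p)-\gamma\,\Phi(P'p)\ =\ p'(J-\gamma PJ)+\sum_{k\ge2}|c_k\,p's_k|\ \ge\ p'r+|p'r-\eta|\ \ge\ \eta. \tag{4}$$

The continuous function $\Phi$ attains its minimum on $\Delta$. At a minimizer we have $\Phi(P'p)\ge\Phi(p)$, so (4) gives $(1-\gamma)\min\Phi\ge\eta$. That is,

$$\eta\ \le\ (1-\gamma)\,p'J+(1-\gamma)\,W(p)\qquad\text{for all }p\in\Delta. \tag{5}$$

By the Cauchy–Schwarz inequality and $\|p\|\le1$,

$$W(p)\ \le\ \frac{\|S'p\|\,\|S^{-1}r\|}{1-\gamma|\lambda_2|}\ \le\ \frac{\kappa_2(S)\,\|r\|}{1-\gamma|\lambda_2|}. \tag{6}$$

Finally, take $p=\pi(\mu^{\gamma*})$ in (5). The first term on the right is then $\eta(\mu^{\gamma*})$, by (2). □

Inequality (4) says that whenever the expected reward $p'r$ is below $\eta$, the discounted drop in the penalty makes up the difference. This is why we work with distributions. Each number $p's_k$ is multiplied by exactly $\lambda_k$ at every step, so its modulus shrinks at a known rate even when $\lambda_k$ is negative or complex. The proof also covers rewards that depend on the action, with $r$ in the theorem taken to be the reward vector of $\mu^*$.

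Inequality (5) holds at every distribution. For rewards that depend only on the state, as in Section 2, evaluating it one step later gives a better bound.

**Theorem 2.** *Under the hypotheses of Theorem 1, if $\gamma>0$, then*

$$\eta(\mu^{\gamma*})\ \ge\ \eta(\mu^*)-\kappa_2(S)\,\|r\|\,\frac{(1-\gamma)\,|\lambda_2|}{1-\gamma|\lambda_2|}.$$

*Proof.* Keep the notation above, and let $\rho=\pi(\mu^{\gamma*})$ and $q=P'\rho$. By (3) and then (2),

$$\gamma\,q'J\ \le\ \rho'J-\rho'r\ =\ \gamma\,\rho'J.$$

Hence $(1-\gamma)\,q'J\le\eta(\mu^{\gamma*})$. Also $W(q)\le|\lambda_2|\,W(\rho)$, term by term. Apply (5) at $q$ and (6) at $\rho$. □

## 4 Policy Gradient Methods

Now let the policy depend on a parameter vector $\theta$, with $P(\theta)$ differentiable, and write $\pi(\theta)$, $\eta(\theta)$ and $J_\gamma(\theta)$ accordingly. Kakade identified the biased gradient of Baxter and Bartlett, up to scale, with the exact gradient of a discounted problem whose start distribution is frozen at the current stationary distribution. His bound on the resulting local maxima [6, Theorem 3] also follows from (5).

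**Theorem 3.** *Suppose that $\theta^{\gamma*}$ is a local maximum of $f(\theta)=\pi(\theta^{\gamma*})'J_\gamma(\theta)$. Let $\theta^*$ be any point from which the gradient ascent flow of $f$ converges to $\theta^{\gamma*}$. Suppose that $P(\theta^*)$ has a basis of right eigenvectors $S$, with eigenvalues $\lambda_1=1>|\lambda_2|\ge\cdots\ge|\lambda_n|$. Then*

$$\eta(\theta^{\gamma*})\ \ge\ \eta(\theta^*)-\kappa_2(S)\,\|r\|\,\frac{1-\gamma}{1-\gamma|\lambda_2|}.$$

*Proof.* The only property of $J$ used to derive (5) was $J-\gamma PJ\ge r$. By (1), this holds for $P=P(\theta^*)$ and $J=J_\gamma(\theta^*)$. Taking $p=\pi(\theta^{\gamma*})$ gives

$$\eta(\theta^*)\ \le\ (1-\gamma)f(\theta^*)+(1-\gamma)W(p).$$

The function $f$ is continuous and does not decrease along its ascent flow, so $f(\theta^*)\le f(\theta^{\gamma*})$. By (2), $(1-\gamma)f(\theta^{\gamma*})=\eta(\theta^{\gamma*})$. The bound (6) on $W(p)$ completes the proof. □

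## 5 Discussion

Our proof shares with Kakade's the identity (2), the use of the eigenbasis, and the closing Cauchy–Schwarz estimate. His argument is short once the comparison theorem and the formula of Baxter and Bartlett are granted. Here both are replaced, proofs included, by inequality (4) and the choice of a minimizer. Choosing a minimizer is the familiar maximum principle, and it is the only step in the proof of Theorem 1 that goes beyond finite algebra.

Dropping the spectral formula also avoids a small repair. As printed, equation 4 of [6] has $|\lambda_k|$ where the identity requires $\lambda_k$. For example, take a two-state chain that switches state with probability $3/4$, with $r=(1,0)'$ and $\gamma=1/2$. The first entry of $(1-\gamma)J_\gamma$ is $7/10$, whereas the printed formula gives $5/6$. The original proof is easily corrected by restoring $\lambda_k$ and adding the estimate $|1-\gamma\lambda_k|\ge1-\gamma|\lambda_2|$ for $k\ge2$. In our proof the moduli are part of the definition of $W$, so no such step arises.

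The minimum argument works for any continuous penalty satisfying $W(p)-\gamma W(P'p)\ge\eta-p'r$. Suppose, for instance, that $P(\mu^*)$ contracts the total variation distance $d$ by a factor $\tau\le1$. Then $W(p)=R_{max}\,d(p,\pi)/(1-\gamma\tau)$ qualifies, because $|p'r-\eta|\le R_{max}\,d(p,\pi)$. This bounds the loss by $R_{max}(1-\gamma)/(1-\gamma\tau)$, with no assumption on eigenvectors.
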